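# EMPIRICAL BAYES ESTIMATION IN LEBESGUE EXPONENTIAL FAMILIES WHOSE CARRIER IS KNOWN ONLY APPROXIMATELY

Claude

*Autonomous unpublished manuscript*

The density of $X$ given $\omega$ is proportional to $v(x)e^{\omega x}$, and $\omega$ is to be estimated under squared error loss. The prior is unknown, with support in a known interval $[\alpha,\beta]$ of length $D$. The carrier $v$ is known only to lie within a factor $e^{\pm\varepsilon}$ of a given function $u$. Neither function need be continuous.

Let $M(\varepsilon)$ be the limit of the minimax regret as the number $n$ of past problems tends to infinity, and let $L=\log(1/\varepsilon)$. For every $u$ positive on the whole line, $M(\varepsilon)\sim(2D^2/3\pi^2)\,\varepsilon^2(\log L)^2$ as $\varepsilon\to0$. For $u$ positive on a half-line, under either of two conditions at the endpoint, the order is $\varepsilon^2L$ or $\varepsilon^2L\log L$, and the constant is again determined. For normal $u$ the minimax regret is determined asymptotically for all $n\ge\varepsilon^{-2-\gamma}$, with $\gamma>0$ fixed. The results rest on sharp inequalities of Bernstein type for Bayes rules.

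*Key words and phrases.* Empirical Bayes estimation, misspecified carrier, minimax regret, Bernstein inequality.

**1. Introduction.** An empirical Bayes (EB) rule, in the sense of Robbins [13], uses $n$ past observations to imitate the Bayes rule against an unknown prior. Its *regret* is the excess of its risk over the Bayes risk. Singh [14] obtained rates for the regret in families with densities $C(\omega)u(x)e^{\omega x}$ without assuming that the carrier $u$ is even continuous. He weights each past observation $X_j$ by $1/u(X_j)$ and takes a difference quotient of the logarithm of the weighted counts. In [15] he brought the rate close to $n^{-1}$. For the normal family with bounded priors, the optimal order is now known to be $n^{-1}(\log n/\log\log n)^2$ (Polyanskiy and Wu [12], Chen and Wu [6]).

Singh's method needs no derivatives of $u$, but it uses the exact values of $u$. *How accurately must these values be known?* Once discontinuous carriers are admitted, the natural allowance is a uniform error $\varepsilon$ in $\log u$, with no control of its oscillation. Such an error arises when observations are retained with unknown probabilities of bounded ratio, as in the sensitivity model of Aronow and Lee [1]. It can move a difference quotient with step $h$ by $2\varepsilon/h$. Balancing this against a bias of order $h$ guarantees only a regret of order $\varepsilon$.

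The closest earlier results concern the normal family. Chen and Wu [6] show that two mixtures with bounded priors at Hellinger distance $\varepsilon$ have Bayes rules at mean square distance $O(\varepsilon^2L/\log L)$, and that this is sharp. Their inequality gives the best previous bound we know for the present problem. Jung and Gao [9] obtain a regret bound of the form $\varepsilon^{2-O(1/\log L)}$ under Huber contamination. Chen, Deb and Ignatiadis [5] bound the regret when the likelihood is only approximately normal. These papers use other neighbourhoods, and do not give the rates or constants below.

Our model is as follows. The finite measurable function $u$ is positive exactly on $(a,\infty)$, where $a=-\infty$ or, after a translation, $a=0$. The integral $1/C(\omega)=\int e^{\omega x}u(x)\,dx$ is finite at $\omega=\alpha$ and $\omega=\beta$, and $D=\beta-\alpha>0$. The true carrier $v$ is measurable, with $e^{-\varepsilon}u\le v\le e^{\varepsilon}u$. The statistician knows $u,\alpha,\beta$ and $\varepsilon$. Let $M_n(\varepsilon)$ be the minimax regret over all such $v$ and all priors on $[\alpha,\beta]$, and let $M(\varepsilon)=\lim_nM_n(\varepsilon)$. Write $E_\alpha$ for expectation under the density $C(\alpha)u(x)e^{\alpha x}$. We treat three cases.

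*Case 1.* $a=-\infty$. Put $\Lambda=(D/\pi)\log L$.

*Case 2.* $a=0$, and either (i) $E_\alpha X^{-1}<\infty$, or (ii) $u(0+)$ exists and is positive and finite. Put
$$\Lambda^2=(2D/\pi)LB,\qquad B=E_\alpha\min(L,X^{-1}).$$

*Case 3.* $u$ is the standard normal density, and $n=n(\varepsilon)\ge\varepsilon^{-2-\gamma}$ for a fixed $\gamma>0$. Put
$$\Lambda=\frac D\pi\log L+\frac{s}{\log(e+s)},\qquad s=\frac L{T_n},\qquad T_n=\{2\log(n\varepsilon^2)\}^{1/2}.$$

Theorems 4.2 and 5.2 together show that, as $\varepsilon\to0$,
$$M(\varepsilon)\sim\tfrac23\varepsilon^2\Lambda^2\ \text{ in Cases 1 and 2},\qquad M_n(\varepsilon)\sim\tfrac23\varepsilon^2\Lambda^2\ \text{ in Case 3}.\tag{1.1}$$
On the whole line, then, differentiation costs only an iterated logarithm, and the form of $u$ does not enter even the constant. A finite endpoint costs a full logarithm. Theorems 4.1 and 5.1 give the sharp uniform inequality behind Case 1.

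Several tools are borrowed. Lemma 4.1 localizes an interpolation formula of Boas [2]. The constant $\frac23$ comes from Jung's theorem [8]. The extremal functions of Lemma 5.2 are Blaschke products, as in the rational Bernstein inequality of Borwein and Erdélyi [3], with the poles of Butterworth's filter [4]. The factor $\log L$ is related to the factor $\log m$ in the inequality of Nevai and Totik [11] for polynomials of degree $m$ with weight $e^{-|x|}$. Estimation by the centre of a feasible set is standard in optimal recovery [10].

**2. The EB problem with an approximate carrier.** Let $\mathscr L$ be the class of transforms
$$f(z)=\int e^{\omega z}\,d\nu(\omega)$$
of finite, positive, nonzero measures $\nu$ on $[\alpha,\beta]$. Under the carrier $v$ and any prior, the marginal density of $X$ is $vf$ for some $f\in\mathscr L$. The Bayes rule is $\psi_f=f'/f$, and takes values in $[\alpha,\beta]$. Conversely, every $f\in\mathscr L$ with $\int vf=1$ comes from a prior. A rule $\psi_n$ based on the past observations $X_1,\dots,X_n$ has regret
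$$E\int(\psi_n-\psi_f)^2\,vf.\tag{2.1}$$

Limits are taken as $\varepsilon\to0$ unless otherwise stated, and $\varepsilon$ is assumed small. The letter $c$ denotes positive constants depending only on $u,\alpha,\beta$ and on auxiliary quantities held fixed. Terms $o(1)$ are uniform in $v$ and $f$.

The true $f$ belongs to $\mathscr L_1=\{f\in\mathscr L:e^{-1}\le\int uf\le e\}$. The corresponding measures $\nu$ form a weakly compact set with masses bounded away from $0$ and $\infty$. Hence $\mathscr L_1$ is compact for locally uniform convergence of $f$ and $f'$. Its members are at most $c(e^{\alpha x}+e^{\beta x})$, so $\{uf:f\in\mathscr L_1\}$ is compact in $L_1$.

The derivatives of $\log f$ are cumulants of distributions on $[\alpha,\beta]$, and so each is bounded uniformly over $\mathscr L$. Let $r=\log(f_1/f_0)$ with $f_0,f_1\in\mathscr L$. The Landau–Kolmogorov inequality ([7], Chapter 2) then gives, for each fixed $N\ge2$ and on any interval of length at least one,
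$$\sup|r'|\le c\,(\sup|r|)^{1-1/N}\qquad\text{whenever }\sup|r|\le1.\tag{2.2}$$

**3. The proposed EB estimator.** We choose a step $h$ and intervals $J\subset I$. In Cases 1 and 2, take $h=\varepsilon$, and take $b\ge L$ so that $\int_{|x|>b}uf\le\varepsilon^3$ for all $f\in\mathscr L_1$. In Case 3, fix $\eta\in(0,\frac18)$ and take $h=\varepsilon^{\gamma\eta/4}$. The intervals are as follows.

| Case | $J$ | $I$ |
|---|---|---|
| 1 | $[-b,b]$ | $[-b-L-1,\ b+L+1]$ |
| 2 | $[0,b]$ | $[0,\ b+L^3]$ |
| 3 | $[-\eta T_n,\eta T_n]$ | $[-(1-\eta)T_n,\ (1-\eta)T_n]$ |

Divide $I$ into cells $\Delta$ of length $h$, extending it to the right by less than one cell if necessary. Form Singh's weighted counts
$$S(\Delta)=n^{-1}\sum_{j=1}^n\frac{1[X_j\in\Delta]}{u(X_j)}.$$
The mean of $S(\Delta)$ is $\int_\Delta(v/u)f$, which is within a factor $e^{\pm\varepsilon}$ of $\int_\Delta f$.

By compactness there is a finite set $\mathscr N\subset\mathscr L_1$ such that each $f\in\mathscr L_1$ has an $f^\circ\in\mathscr N$ with $|\log(f^\circ/f)|\le\varepsilon h$ and $|\psi_{f^\circ}-\psi_f|\le\varepsilon h$ on $I$. Let
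$$\mathscr F=\Big\{g\in\mathscr N:\ \Big|\log\Big(S(\Delta)\Big/\int_\Delta g\Big)\Big|\le\varepsilon(1+2h)\text{ for every cell }\Delta\Big\}.$$
If $\mathscr F$ is empty, put $\psi_n=\alpha$. Otherwise list its members as $f_1,f_2,\dots$ in a fixed order, and write $\psi_i$ for $\psi_{f_i}$. *The estimator $\psi_n$ is the centre of the smallest ball of $L_2(J,uf_1\,dx)$ containing all the $\psi_i$.*

In a Hilbert space, this centre is a convex combination $\sum p_i\psi_i$ of points on the boundary of the ball. That formula defines $\psi_n$ outside $J$ as well. The radius $\varrho$ satisfies
$$\varrho^2=\int_J\operatorname{Var}_p\{\psi_i(x)\}\,u(x)f_1(x)\,dx,\tag{3.1}$$
where the variance is over the index $i$ with weights $p_i$.

Let $\mathscr E$ be the event that $|\log(S(\Delta)/ES(\Delta))|\le\varepsilon h$ for every cell.

LEMMA 3.1. *There is a nonrandom $\delta$, with $2\varepsilon\le\delta=(2+o(1))\varepsilon$, such that $|\log(f_i/f_j)|\le\delta$ on $I$ for all $f_i,f_j\in\mathscr F$. On $\mathscr E$, the true $f$ satisfies $|\log(f/f_i)|\le3\varepsilon$ on $I$, and*
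$$\int_J(\psi_n-\psi_f)^2vf\le(1+o(1))(\varrho+2\varepsilon h)^2.\tag{3.2}$$
*In Cases 1 and 2, $P(\mathscr E^c)\to0$ as $n\to\infty$ for fixed $\varepsilon$, uniformly in $(v,f)$. In Case 3, $P(\mathscr E^c)=o(\varepsilon^2)$.*

PROOF. Let $r=\log(f_i/f_j)$ and $m=\sup_I|r|$. By the mean value theorem, each cell contains a point where $|r|\le2\varepsilon(1+2h)$. Since $|r'|\le D$, we have $m\le1$. Choose $N$ so that $h\varepsilon^{-1/N}\to0$. If $m\ge\varepsilon$, then (2.2) gives
$$m\le2\varepsilon(1+2h)+ch\varepsilon^{-1/N}m,$$
which proves the first assertion.

On $\mathscr E$ we have $f^\circ\in\mathscr F$. This gives $|\log(f/f_i)|\le\delta+\varepsilon h\le3\varepsilon$ on $I$. It also shows that $\psi_{f^\circ}$ lies in the ball, and (3.2) follows.

For fixed $\varepsilon$ in Cases 1 and 2 there are finitely many cells. The summands of $S(\Delta)$ have means bounded below. They are uniformly integrable, because their expectation above the level $y$ is at most a constant times the Lebesgue measure of $\Delta\cap\{u<1/y\}$. So the weak law holds uniformly.

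In Case 3, $\inf_\Delta u\cdot\inf_\Delta f\ge(n\varepsilon^2)^{-(1-\eta)}$ for each cell. The summands, multiplied by $\inf_\Delta u$, lie in $[0,1]$ and have mean at least $ch(n\varepsilon^2)^{-(1-\eta)}$. Chernoff's bound, with $h^3\ge(n\varepsilon^2)^{-3\eta/4}$, gives
$$P(\mathscr E^c)\le cT_nh^{-1}\exp\{-c(n\varepsilon^2)^{\eta/4}\}=o(\varepsilon^2).\qquad\square$$

**4. Bernstein inequalities and an upper bound for the regret.** We first bound the derivative of an analytic function by its growth away from the real axis. We then determine that growth for ratios of members of $\mathscr L$.

LEMMA 4.1. *Let $r$ be analytic on the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le\rho$, with $|r(z)|\le A\delta e^{\lambda|\operatorname{Im}z|}$ there. Suppose that $r$ is real and $|r|\le\delta$ on $[-\rho,\rho]$, and that $\lambda\rho\ge2\pi$. Put $\kappa=16A/(\lambda\rho)$, $t_j=(j-\frac12)\pi/\lambda$ and $w_j=\{(j-\frac12)\pi\}^{-2}$, so that $\sum_{j\in\mathbb Z}w_j=1$. Then*
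$$r(0)^2+\lambda^{-2}r'(0)^2\le(1+\kappa)^2\delta^2,\tag{4.1}$$
$$\lambda^{-1}|r'(0)|\le\sum_{|t_j|\le\rho}w_j|r(t_j)|+\kappa\delta.\tag{4.2}$$

PROOF. For $0<\theta<\pi$, integrate
$$\frac{r(z)\sin^2\theta}{z^2\sin(\lambda z+\theta)}$$
around a rectangle with horizontal sides $\operatorname{Im}z=\pm\rho$. Place its vertical sides at abscissas $x$ in $[-\rho,-\rho/2]$ and $[\rho/2,\rho]$ where $|\sin(\lambda x+\theta)|=1$. On the contour, $|z|\ge\rho/2$ and $|\sin(\lambda z+\theta)|\ge e^{\lambda|\operatorname{Im}z|}/3$. So the residues have a sum of modulus at most $16A\delta/\rho$. That is,
$$|r'(0)\sin\theta-\lambda r(0)\cos\theta|\le\lambda\sum_j\frac{\sin^2\theta}{(j\pi-\theta)^2}\Big|r\Big(\frac{j\pi-\theta}{\lambda}\Big)\Big|+\lambda\kappa\delta,$$
where the sum is over the enclosed poles. The coefficients, summed over all integers $j$, give one. Taking the supremum over $\theta$ proves (4.1), and $\theta=\pi/2$ gives (4.2). □

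LEMMA 4.2. *Suppose that all differences of finitely many real differentiable functions $\phi_i$ satisfy the hypotheses of Lemma 4.1 about every point of an interval, with $\kappa\le1$. Let $W\ge0$ be integrable and vanish outside that interval. Then, for any probability weights $p_i$,*
$$\int\operatorname{Var}_p(\phi_i')\,W\le\lambda^2\delta^2\Big\{\Big(\frac16+2\kappa\Big)\int W+\operatorname{osc}W\Big\},\tag{4.3}$$
*where $\operatorname{osc}W=\sum_jw_j\|W(\cdot-t_j)-W\|_1$.*

PROOF. Let $V_0=\operatorname{Var}_p\phi_i$ and $V_1=\lambda^{-2}\operatorname{Var}_p\phi_i'$. By (4.1), the points $(\phi_i(x),\phi_i'(x)/\lambda)$ form a plane set of diameter at most $(1+\kappa)\delta$. Jung's theorem says that a plane set of diameter $d$ lies in a disc of radius $d/\sqrt3$. Hence
$$V_0+V_1\le(1+\kappa)^2\delta^2/3.$$

Next square (4.2) for $r=\phi_i-\phi_l$, use Jensen's inequality, and sum with weights $p_ip_l/2$. This gives
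$$V_1(x)\le\sum_{|t_j|\le\rho}w_jV_0(x+t_j)+\tfrac32\kappa\delta^2.$$
Since $V_0\le\delta^2$, integration against $W$ yields
$$\int V_1W\le\int V_0W+\delta^2\operatorname{osc}W+\tfrac32\kappa\delta^2\int W.$$
Add $\int V_1W$ to both sides and use the bound on $V_0+V_1$. □

LEMMA 4.3. *Let $f_0,f_1\in\mathscr L$ satisfy $|\log(f_1/f_0)|\le3\varepsilon$ on $[x_0-T,x_0+T]$, and let $1\le T<R$. Put*
$$k=\frac{L+DR/2}{\log(R/T)},\qquad\lambda=\frac D\pi\log T+\frac kT,\qquad\rho=\min(1,1/D).$$
*Then $H=f_1/f_0-1$ satisfies, for real $x$ and $y$,*
$$|H(x_0+iy)|\le c\varepsilon e^{\lambda|y|}\qquad(|y|\le\rho),\tag{4.4}$$
$$|H(x_0+x)|\le4\varepsilon\exp\{D(T+|x|)/2+k\log(1+2|x|/T)\}\qquad(|x|<R).\tag{4.5}$$

PROOF. Translate, and multiply both functions by a common exponential and constant. We may thus assume that $x_0=0$, $f_0(0)=1$, and the exponents lie in $[-\sigma,\sigma]$ with $\sigma=D/2$. Then $g=f_1-f_0$ satisfies $|g(z)|\le3e^{\sigma|z|}$ everywhere, and $|g(x)|\le4\varepsilon e^{\sigma|x|}$ on $[-T,T]$.

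Let $V$ equal $\min(|x|,T)$ on the real axis and the Poisson integral of this function in each half-plane. It is continuous, and $0\le V\le T$. It is superharmonic off $[-T,T]$, because it attains its maximum $T$ on the rest of the real axis. Let
$$\Gamma(z)=\log\big|z/T+(z^2/T^2-1)^{1/2}\big|\ge0$$
be the Green function of the complement of $[-T,T]$. Then $\Gamma(z)\ge\log(|z|/T)$. The maximum principle in $\{|z|<R\}\setminus[-T,T]$ gives
$$\log|g|\le\log4\varepsilon+\sigma V+k\Gamma.$$

For $0<|y|\le1$ we have $\Gamma(iy)\le|y|/T$ and
$$V(iy)\le\frac{2|y|}\pi\Big\{\frac12\log\Big(1+\frac{T^2}{y^2}\Big)+1\Big\}\le\frac2\pi|y|\log T+c.$$
Also $|f_0(iy)|\ge\cos\frac12$ for $|y|\le\rho$. This proves (4.4). For (4.5), use $V\le T$, $\Gamma(x)\le\log(1+2|x|/T)$ and $f_0(x)\ge e^{-\sigma|x|}$. □

In every use of (4.4) below, $\varepsilon e^{\lambda\rho}\to0$. The same bound, with a larger $c$, then holds for $\log(f_1/f_0)=\log(1+H)$.

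THEOREM 4.1. *If $f_0,f_1\in\mathscr L$ and $|\log(f_1/f_0)|\le\varepsilon$ on the real line, then for all sufficiently small $\varepsilon$,*
$$\sup_x|\psi_{f_1}(x)-\psi_{f_0}(x)|\le\varepsilon\Big\{\frac D\pi\log\log\frac1\varepsilon+c\Big\}.$$

PROOF. Take $T=L$ and $R=eL$ in Lemma 4.3. Then $\lambda=(D/\pi)\log L+1+eD/2$. Apply (4.1) with $\delta=\varepsilon$ about each point. □

On a half-line, the growth is best measured in the variable $t=x^{1/2}$.

LEMMA 4.4. *Let $f_0,f_1\in\mathscr L$, and let $r=\log(f_1/f_0)$ satisfy $|r|\le3\varepsilon$ on $[x_0,x_0+L^3]$. Put $\lambda=(8DL/\pi)^{1/2}$. For each fixed $K\ge1$ there is a $\rho\in(0,1]$ such that*
$$|r(x_0+t^2)|\le c\varepsilon e^{\lambda|\operatorname{Im}t|}\qquad(|\operatorname{Re}t|\le K+1,\ |\operatorname{Im}t|\le\rho).$$

PROOF. Assume $x_0=0$ and $f_0(0)=1$. Put $g(z)=e^{-\beta z}(f_1(z)-f_0(z))$. Then $|g(z)|\le3\exp\{D(-\operatorname{Re}z)^+\}$ everywhere, and $|g|\le4\varepsilon$ on $[0,L^3]$. With $k=2L/\pi$, define
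$$z(\theta)=-\frac kD\sin\theta\tan\theta,\qquad F(\theta)=g(z(\theta))\exp\{-k(\theta+\tan\theta)-\cos\theta\}$$
on the strip $0\le\operatorname{Re}\theta\le\pi/2$, $\theta\ne\pi/2$.

In this strip, $\cos\theta$ and $\tan\theta$ have nonnegative real parts, and $|\sec\theta-\tan\theta|=|\tan(\pi/4-\theta/2)|\le1$. Since $-Dz=k(\sec\theta-\cos\theta)$, it follows that $D(-\operatorname{Re}z)^+\le k(1+\operatorname{Re}\tan\theta)$. So $F$ is bounded.

On $\operatorname{Re}\theta=\pi/2$, the numbers $z$, $\tan\theta$ and $\cos\theta$ are purely imaginary, and $|F|\le3e^{-k\pi/2}=3\varepsilon$. For $\theta=iy$ we have $0\le z\le(k/D)\cosh y$ and $|F|=|g(z)|e^{-\cosh y}$. Here either $z\le L^3$ or $\cosh y\ge L$, and in both cases $|F|\le4\varepsilon$. By the Phragmén–Lindelöf principle, $|F|\le4\varepsilon$ throughout the strip.

For bounded $t$, the equation $z(\theta)=t^2$ has the solutions $\theta=\pm it(D/k)^{1/2}+O(k^{-3/2})$. One of them lies in the strip. Hence
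$$|g(t^2)|\le c\varepsilon\exp\{2(kD)^{1/2}|\operatorname{Im}t|\},$$
and $2(kD)^{1/2}=\lambda$. Choose $\rho$ so that $|\operatorname{Im}t^2|\le1/D$ on the stated rectangle. Then $|e^{-\beta t^2}f_0(t^2)|\ge c$ there. Since $\varepsilon e^{\lambda\rho}\to0$, the bound passes to the logarithm. □

THEOREM 4.2. *In Cases 1 and 2, the upper limit as $n\to\infty$ of the maximum regret of $\psi_n$ is at most $(\frac23+o(1))\varepsilon^2\Lambda^2$. In Case 3, its maximum regret is at most $(\frac23+o(1))(1-4\eta)^{-2}\varepsilon^2\Lambda^2$. Thus the upper bounds in (1.1) hold.*

PROOF. The loss never exceeds $D^2$, so by Lemma 3.1 we may work on $\mathscr E$. There $f_1=(1+o(1))f$ on $J$. In Cases 1 and 2 the loss outside $J$ is $O(\varepsilon^3)$, and by (3.2) it suffices to bound $\varrho^2$.

*Case 1.* Use Lemma 4.3 with $T=L$ and $R=eL$. Then apply Lemma 4.2 with $\phi_i=\log f_i$, $W=uf_11_J$ and $\lambda=\Lambda+O(1)$. We have $\kappa\to0$ and $\int W\le1+o(1)$. Also $\operatorname{osc}W\to0$, because $W$ is within $o(1)$ of a fixed compact subset of $L_1$, on which translation is uniformly continuous. So (3.1) and (4.3) give
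$$\varrho^2\le(\tfrac16+o(1))\lambda^2\delta^2=(\tfrac23+o(1))\varepsilon^2\Lambda^2.$$

*Case 2.* Now $\lambda=(8DL/\pi)^{1/2}$. Under (i), $B\to E_\alpha X^{-1}$. Under (ii), $B\sim C(\alpha)u(0+)\log L$. Let $r=\log(f_i/f_j)$, and split (3.1) at $1/L$ and at a fixed $K^2\ge1$.

For $x\le1/L$, Lemma 4.4 bounds $r$ by $c\varepsilon$ on the disc $|z-x|\le1/L$. So $|r'(x)|\le c\varepsilon L$. This range contributes at most $c\varepsilon^2L^2\int_0^{1/L}u$, which is $o(\varepsilon^2LB)$ under either (i) or (ii).

For $1\le x\le b$, use Lemma 4.4 with $x_0=x-1$, and (4.1) about $t=1$. This gives $r'(x)^2\le c\varepsilon^2L$, with $c$ independent of $K$. So the range $x>K^2$ contributes an arbitrarily small multiple of $\varepsilon^2LB$ when $K$ is large.

On the middle range put $\phi_i(t)=\log f_i(t^2)$, and put $W(t)=u(t^2)f_1(t^2)/(2t)$ for $L^{-1/2}\le t\le K$. The contribution is then $\int\operatorname{Var}_p(\phi_i')W$. By monotone likelihood ratio, the expectation of a decreasing function of $X$ is largest at $\omega=\alpha$. Therefore
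$$\int W=\frac14\int_{1/L}^{K^2}\frac{uf_1}{x}\,dx\le(1+o(1))\frac B4.$$

We claim that $\operatorname{osc}W=o(B)$. Under (i) this follows from compactness, as in Case 1. Under (ii), $W$ is within $o(\log L)$ in $L_1$ of a bounded multiple $W_0$ of $1/t$ on the same interval. The total variation of $W_0$ is $O(\lambda)$, so
$$\operatorname{osc}W_0\le c\sum_jw_j\min(|j|+1,\log L)=O(\log\log L).$$
This proves the claim. Lemmas 4.2 and 4.4 now bound the middle contribution by
$$(1+o(1))\lambda^2\delta^2B/24=(\tfrac23+o(1))\varepsilon^2\Lambda^2.$$

*Case 3.* In Lemma 4.3 take
$$T=\min\{L,(1-3\eta)T_n\},\qquad R=T\max\{e,\ s'/\log(e+s')\},\qquad s'=L/T.$$
Then $k/T$ is bounded when $s'$ is bounded, and $k/T\sim s'/\log s'$ when $s'\to\infty$. Hence (4.4) holds with $\lambda=\Lambda/(1-4\eta)=O(L^{1/2})$ at all $x_0$ within distance one of $J$. The argument of Case 1 gives $\varrho^2\le(\frac23+o(1))\varepsilon^2\lambda^2$.

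It remains to bound the loss outside $J$. Apply (4.5) to $f$ and $f_i$, with $x_0=0$, $T=(\gamma L)^{1/2}$ and $R=L/\log L$. Here $k=O(L/\log L)$, so
$$|\log(f_i/f)|\le\varepsilon^{1-o(1)}\qquad\text{for }|x|\le3L^{1/2}.$$
By (2.2), with $N$ arbitrarily large, $|\psi_n-\psi_f|\le\varepsilon^{1-o(1)}$ on the same range. The complement of $J$ has probability at most $\varepsilon^{\eta^2\gamma/2}$, and $|X|>3L^{1/2}$ has probability at most $\varepsilon^3$. So the loss outside $J$ is $o(\varepsilon^2)$. Letting $\eta\to0$ gives the upper bound in (1.1). □

We evaluate (1.1) for the three examples of [14]. The matching lower bounds are proved in the next section.

EXAMPLE 4.1 (Normal family). The limit $M(\varepsilon)$ is given by Case 1. For $n\sim\varepsilon^{-2-\gamma}$, Case 3 gives
$$M_n(\varepsilon)\sim\frac4{3\gamma}\,\frac{\varepsilon^2L}{(\log L)^2}.$$
Within Case 3, $M_n(\varepsilon)\sim M(\varepsilon)$ if and only if
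$$\log n\Big/\Big(\frac{L}{\log L\,\log\log L}\Big)^2\to\infty.$$
So the regret continues to fall long after $n^{-1/2}$ has become smaller than $\varepsilon$. No sample size polynomial in $1/\varepsilon$ reaches the limit.

EXAMPLE 4.2. Let $u(x)=x^\tau$ for $x>0$, and let $\beta<0$. If $\tau>0$, then $E_\alpha X^{-1}=|\alpha|/\tau$ and
$$M(\varepsilon)\sim\frac{4D|\alpha|}{3\pi\tau}\,\varepsilon^2L.$$
If $\tau=0$, then $M(\varepsilon)\sim(4D|\alpha|/3\pi)\,\varepsilon^2L\log L$.

EXAMPLE 4.3. Let $u=j+1$ on $(j,j+1]$ for $j=0,1,\dots$, and let $\beta<0$. Then
$$M(\varepsilon)\sim\frac{4D}{3\pi}\,\alpha(e^\alpha-1)\,\varepsilon^2L\log L.$$
The jumps of $u$ affect only the normalizing constant $C(\alpha)$.

**5. A lower bound for the regret of every estimator.** We construct three nearly indistinguishable models. They correspond to the equilateral triangle that is extremal in Jung's theorem. The total variation of a complex measure $\tau$ is written $\|\tau\|$.

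LEMMA 5.1. *Fix $K>0$ and $f_0\in\mathscr L$ with $\int uf_0=1$. For each $\varepsilon$, let $q$ be a complex function and $I\supset[-K,K]\cap(a,\infty)$ an interval. Suppose that:*

*(a) $qf_0$ is the transform of a complex measure $\tau$ on $[\alpha,\beta]$ with $\varepsilon\|\tau\|\to0$;*

*(b) $|q|\le1$ on $I$;*

*(c) $n\varepsilon^2\int_{I^c}|q|^2uf_0\to0$.*

*Then*
$$M_n(\varepsilon)\ge(\tfrac23-o(1))\,\varepsilon^2\int_{-K}^K\{(|q'|-D)^+\}^2uf_0.\tag{5.1}$$
*If $I=(a,\infty)$, the same bound holds for $M(\varepsilon)$.*

PROOF. Put $\varepsilon'=\varepsilon/(1+2\varepsilon)$ and $\zeta=e^{2\pi i/3}$. Define
$$f=f_0+2\varepsilon\int e^{\omega x}\,d|\tau|(\omega),\qquad f_j=f+\frac{2\varepsilon'}{\sqrt3}\operatorname{Re}(\zeta^jqf_0)\quad(j=1,2,3).$$
The measure defining $f_j$ dominates the measure defining $f_0$. So $f_j\in\mathscr L$ and $f_j\ge f_0$.

On $I$ we have $|f_j-f_l|\le2\varepsilon'f$ and $f_j\ge(1-2\varepsilon')f$. Hence $|\log(f_j/f_l)|\le2\varepsilon$ there. Let $F$ be the geometric mean of $\max_jf_j$ and $\min_jf_j$. Put $v_j=uF/f_j$ on $I$ and $v_j=u$ elsewhere. Each $v_j$ is an allowed carrier, and $Z_j=\int v_jf_j\to1$ by (a).

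Consider the three models $(v_j,f_j/Z_j)$. The functions $v_jf_j$ coincide on $I$. Outside $I$,
$$(f_j^{1/2}-f_l^{1/2})^2\le\varepsilon^2|q|^2f_0.$$
By (c), the three marginals are at squared Hellinger distance $o(1/n)$. So the three laws of the past sample have a common part of mass $1-o(1)$. If $I=(a,\infty)$, they coincide for every $n$.

Each marginal density is at least $(1-o(1))uf_0$ on $I$. The average of the three regrets of any rule is therefore at least
$$(1-o(1))\int_{-K}^K\operatorname{Var}_j(\psi_{f_j})\,uf_0,$$
where $j$ is uniform on $\{1,2,3\}$. With $\tilde q=qf_0/f$, we have on $I$
$$\psi_{f_j}=\psi_f+\frac{2\varepsilon'}{\sqrt3}\operatorname{Re}(\zeta^j\tilde q')+O(\varepsilon^2|\tilde q'|).$$
So the variance is $(\frac23+O(\varepsilon))\varepsilon^2|\tilde q'|^2$. Finally, $|\tilde q'|\ge(f_0/f)(|q'|-D)$ on $I$, and $f_0/f\to1$ uniformly on $[-K,K]$. □

LEMMA 5.2. *For $m\ge1$, put $y=e^{Dx/2m}$, $\theta_j=(2j-1)\pi/2m$, and*
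$$q_m(x)=\prod_{j=1}^m\frac{y-e^{i\theta_j}}{y-e^{-i\theta_j}}.$$
*Then $|q_m|=1$ on the real line, and $(e^{\alpha x}+e^{\beta x})q_m(x)$ is the transform of a measure on $[\alpha,\beta]$ of total variation at most $4^m$. Moreover $q_m'=i\lambda_mq_m$, where the real function $\lambda_m$ is at least $(D/\pi)\log m-c$ on each fixed interval $[-K,K]$.*

PROOF. The roots of $1+y^{2m}$ are the numbers $e^{\pm i\theta_j}$. Hence
$$(e^{\alpha x}+e^{\beta x})q_m=e^{\alpha x}\prod_j(y-e^{i\theta_j})^2,$$
which gives the assertion about the measure. Differentiation gives
$$\lambda_m(x)=\frac D{2m}\sum_{j=1}^m\frac{\sin\theta_j}{\cosh(Dx/2m)-\cos\theta_j}.$$
On $[-K,K]$ the $j$th term is at least $(1-c/j^2)\cot(\theta_j/2)$. Now use $2/\theta-1\le\cot(\theta/2)\le2/\theta$ and $\sum_{j\le m}(2j-1)^{-1}\ge\frac12\log m$. □

THEOREM 5.1. *Theorem 4.1 is sharp apart from the value of $c$. For every sufficiently small $\varepsilon$ there are $f,f_1\in\mathscr L$ with $|\log(f_1/f)|\le\varepsilon$ on the real line and*
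$$\psi_{f_1}(0)-\psi_f(0)\ge\varepsilon\{(D/\pi)\log L-c\}.$$

PROOF. Take $m=\lfloor L/2\rfloor$, $f_0=e^{\alpha x}+e^{\beta x}$ and $q=q_m$. Define $f$ as in the proof of Lemma 5.1. Choose $\zeta$ with $\zeta q(0)=-i$, and put
$$f_1=f+(1-e^{-\varepsilon})\operatorname{Re}(\zeta qf_0).$$
Then $f_1\in\mathscr L$ and $|\log(f_1/f)|\le\varepsilon$. The difference of the Bayes rules at $0$ is $(1-e^{-\varepsilon})\lambda_m(0)f_0(0)/f(0)$. Here $f_0(0)/f(0)=1-O(\varepsilon4^m)$, and $\varepsilon4^m\le\varepsilon^{1-\log2}$. □

For the half-line we need transforms that imitate $\cos2(ky)^{1/2}$.

LEMMA 5.3. *For large $k$ and $y\ge0$, let*
$$\Phi_k(y)=\frac{(\pi k)^{1/2}}{2\pi i}\int_{\pi/2-i\infty}^{\pi/2+i\infty}\exp\Big(kz-\frac y{\sin z}\Big)\frac{dz}{(\sin z)^{1/2}}.$$
*Then $\Phi_k$ is the transform of a measure on $[-1,0]$ of total variation at most $ck^{1/2}e^{\pi k/2}$, and $|\Phi_k|\le ck^{1/2}$ on $[0,\infty)$. Uniformly for $0<y\le k^{1/10}$,*
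$$\Phi_k(y)=\cos2(ky)^{1/2}+O(k^{-1/20}),\qquad(y/k)^{1/2}\Phi_k'(y)=-\sin2(ky)^{1/2}+O(k^{-1/20}).\tag{5.2}$$

PROOF. On the line of integration, $\sin z=\cosh(\operatorname{Im}z)$. This gives the first assertion. For the second, move the line to $\operatorname{Re}z=1/k$, where $\operatorname{Re}(1/\sin z)\ge0$ and $|\sin z|\ge|\sinh(\operatorname{Im}z)|$.

For (5.2), put $d=(y/k)^{1/2}$. Deform the line into the circle $|z|=d$, the two edges of the cut $[-\pi/2,-d]$, and the two halves of the line $\operatorname{Re}z=-\pi/2$. The half-lines contribute an exponentially small amount.

Compare the remaining part with
$$\frac{(\pi k)^{1/2}}{2\pi i}\int e^{kz-y/z}z^{-1/2}\,dz=\cos2(ky)^{1/2}.$$
This integral is over the Hankel contour with the same circle, and the identity follows term by term from Hankel's formula for $1/\Gamma$. The portion with $z<-\pi/2$ is exponentially small.

The exponent $kz-y/z$ is purely imaginary on the circle. On the edges it is at most $-k(|z|-d)$. On both, the ratio of the two integrands is $1+O((1+y)|z|e^{y|z|})$. Since $yd\le1$ and $y\le k/2$, the total error is at most
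$$ck^{1/2}(1+y)(d^{3/2}+d^{1/2}k^{-1}+k^{-3/2})=O(k^{-1/20}).$$
Differentiation in $y$ multiplies the integrands by $-1/\sin z$ and $-1/z$ respectively. Their ratio keeps the same form, and $|1/z|\le1/d$. This proves the second formula. □

THEOREM 5.2. *In Cases 1 and 2, $M(\varepsilon)\ge(\frac23-o(1))\varepsilon^2\Lambda^2$. In Case 3, $M_n(\varepsilon)\ge(\frac23-o(1))\varepsilon^2\Lambda^2$.*

PROOF. *Case 1.* Apply Lemma 5.1 with $I=\mathbb R$, $f_0$ proportional to $e^{\alpha x}+e^{\beta x}$, and $q=q_{\lfloor L/2\rfloor}$. Use Lemma 5.2, and then let $K\to\infty$.

*Case 2.* Fix $K$ and a small $\eta>0$. The function
$$\Xi(t)=\frac2\pi\int_0^t\frac{1-\cos w}{w^2}\,dw=\frac2\pi\int_0^1(1-\xi)\frac{\sin\xi t}{\xi}\,d\xi$$
increases from $0$ to $1$ on $[0,\infty)$. Put
$$\Theta(t)=\Xi(\eta t)-\Xi(t/L),\qquad\chi(t)=\cos t+i\Theta(t)\sin t.$$
Then $|\chi|\le1$ on $[0,\infty)$. Also $|\chi'(t)|\to1$ whenever $t\to\infty$ and $t/L\to0$.

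The function $\Theta$ is the sine transform of a density on $[0,\eta]$ bounded by $\min(L,1/\xi)$. Expanding $\sin t\sin\xi t$ in cosines gives
$$\chi(t)=\int\cos(wt)\,d\mu(w),$$
where $\mu$ is a complex measure on $[1-\eta,1+\eta]$ with $\|\mu\|=O(\log L)$. Set
$$D'=D-\eta,\qquad k=\frac{2(1-\eta)L}{\pi(1+\eta)^2},\qquad H(x)=\int\Phi_{w^2k}(D'x)\,d\mu(w).$$
By Lemma 5.3, $H$ is the transform of a measure on $[-D',0]$ of total variation $o(1/\varepsilon)$, and $|H|\le L$ on $[0,\infty)$. With $t=2(kD'x)^{1/2}$, we have uniformly for $0<x\le L^{1/11}$
$$H(x)=\chi(t)+o(1),\qquad H'(x)=(kD'/x)^{1/2}\{\chi'(t)+o(1)\}.$$

The functions $e^{-\xi x}$, $0<\xi<\eta$, span a dense subspace of $C_0[0,\infty)$, by the Hahn–Banach theorem and the uniqueness of Laplace transforms. Choose a finite real combination $P$ of them with $|P(x)-e^{-Dx}|\le\eta$ for $x\ge0$. Put
$$f_0=\frac{e^{\alpha x}+2\eta e^{\beta x}}Z,\qquad A(x)=\frac{P(x)}{e^{-Dx}+2\eta},\qquad q=AH,$$
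where $Z$ makes $\int uf_0=1$.

Then $qf_0=e^{\beta x}PH/Z$ satisfies (a) of Lemma 5.1. The function $A$ does not depend on $\varepsilon$. It satisfies $|A|\le(1+\eta)/(1+2\eta)$ on $[0,\infty)$ and decays exponentially. Hence $|q|\le1$ on $(0,\infty)$ for small $\varepsilon$.

For $(\log L)/L\le x\le K$ we have $|q'|-D\ge(1-o(1))A(x)(kD'/x)^{1/2}$, provided $\eta<e^{-DK}$. So (5.1) gives
$$M(\varepsilon)\ge(\tfrac23-o(1))\,\varepsilon^2kD'\int_{(\log L)/L}^K\frac{A^2uf_0}x\,dx.$$
As $\eta\to0$, we have $kD'/L\to2D/\pi$, and $A^2f_0\to C(\alpha)e^{\alpha x}$ uniformly on $[0,K]$. Under either (i) or (ii), the ratio
$$B^{-1}\int_{(\log L)/L}^KC(\alpha)u(x)e^{\alpha x}x^{-1}\,dx$$
tends to one as $\varepsilon\to0$ and then $K\to\infty$. This proves the assertion.

*Case 3.* Along sequences on which $s$ is bounded, the result follows from Case 1 and $M_n\ge M$. So assume $s\to\infty$, and note that $s=O(L^{1/2})$. Fix $K$ and a small $\eta>0$, and put
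$$T=(1+\eta)T_n,\qquad m=\Big\lfloor\frac{(1-2\eta)L}{\log s}\Big\rfloor,\qquad\xi(x)=\frac{\sinh(\eta x/(m+1))}{\sinh(\eta T/(m+1))}.$$
Then $m=o(L)$ and
$$\frac mT\sim\frac{1-2\eta}{1+\eta}\cdot\frac s{\log s}\to\infty.$$

Define a polynomial $Y$ of degree $m+1$ by
$$Y(\cos\vartheta)=\cos m\vartheta-i\sin\vartheta\sin m\vartheta.$$
Then $|Y|\le1$ on $[-1,1]$. By the Chebyshev recurrences, the moduli of its coefficients sum to at most $3^{m+1}$. The function $\xi$ is the transform of a measure of total variation at most $(m+1)/(\eta T)\le s/3$. Hence $Y(\xi(x))$ is the transform of a measure on $[-\eta,\eta]$ of total variation at most $s^{m+1}\le s\varepsilon^{-(1-2\eta)}$.

Let $q^*$ be the function of Lemma 5.2 for the interval $[\alpha+\eta,\beta-\eta]$, with index $\lfloor\eta L/2\rfloor$. Take
$$f_0\propto e^{(\alpha+\eta)x}+e^{(\beta-\eta)x},\qquad q=q^*Y(\xi),\qquad I=[-T,T].$$
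Conditions (a) and (b) of Lemma 5.1 hold, with $\|\tau\|\le cs\varepsilon^{-(1-\eta)}$. For $|x|>T$,
$$|q(x)|\le(3|x|/T)^{m+1}e^{\eta|x|}=e^{o(x^2)},$$
because $m=o(T^2)$. Thus $\int_{I^c}|q|^2uf_0\le\exp\{-(\frac12-o(1))T^2\}$. Since $n\varepsilon^2=\exp(T_n^2/2)$, condition (c) holds.

On $[-K,K]$ we have $\xi\to0$ and $\xi'\sim1/T$ uniformly. Writing $\xi=\cos\vartheta$, we get
$$Y(\xi)=e^{-im\vartheta}+o(1),\qquad Y'(\xi)=im\{e^{-im\vartheta}+o(1)\}.$$
So the two factors of $q$ rotate in the same direction, and
$$|q'|\ge(1-o(1))\Big\{\frac{D-2\eta}\pi\log L+\frac mT\Big\}.$$
Apply (5.1), and then let $K\to\infty$ and $\eta\to0$. □

**6. Remarks.** The proof of Theorem 4.1 uses the closeness of the two functions only within distance $L+1$ of the point considered. A normal sample reveals the marginal density with relative accuracy $\varepsilon$ only up to a distance of about $T_n$. This accounts for the second term of $\Lambda$ in Case 3. Rare, extreme observations improve the rule at ordinary values of $X$, because they exclude priors that could otherwise imitate an error in the carrier.

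The estimator of Section 3 requires $\varepsilon$ and $[\alpha,\beta]$, and it is meant to attain the constant rather than to be computed. Adaptation to $\varepsilon$ is not considered. The dependence on $n$ has been determined only for the normal family with $n\ge\varepsilon^{-2-\gamma}$. On a half-line, the constant has been established only under (i) or (ii).
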